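# The Price of Agnostic Learning in Low Rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for representation learning in reinforcement learning (RL) usually require a low rank model that is correct, or nearly correct, at every state. We ask what can be learned in an arbitrary environment. Let OPT be the smallest error of a rank $d$ model in a given class, measured in total variation on trajectories of length $H$ under the worst policy. We show that polynomially many episodes achieve error $O(H\sqrt d)\cdot\mathrm{OPT}$, and that the factor $H\sqrt d$ is optimal up to logarithms. The exponent $1/2$ remains optimal with two actions. A power of $d$ is lost even in fully observed environments with two actions and known features, because a low rank MDP can run the verifier of an interactive proof. For models with coverability $C$, the optimal error is $\sqrt{C\cdot\mathrm{OPT}}$, up to factors polynomial in $H$.

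## 1 Introduction

A model class is rarely exactly right, and in passive learning this costs little. Given samples from any distribution and a finite class of candidates, the minimum distance estimate comes within a factor 3 of the best candidate in total variation (Yatracos, 1985). Its guarantee does not depend on realizability, an assumption that the learner cannot check.

To seek such a guarantee in RL, we must first say when a model is good. Most analyses ask for small error at every state, which is more than learning delivers. The FLAMBE algorithm of Agarwal et al. (2020), for example, returns a low rank model that is accurate *on average under every policy*. We take this kind of accuracy as the benchmark.

Can an agent compete with the best model in this sense? There are reasons to expect a constant factor. The agent chooses its own data, and the benchmark model is accurate on whatever data it chooses. Moreover, errors that are uniform over states need not be amplified by the rank (Amortila et al., 2024). We show that no constant factor is possible, and we determine the right one.

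| Models | Environment | Upper bound on error | Lower bound on error |
|---|---|---|---|
| rank $d$ | arbitrary | $H\sqrt d\cdot\mathrm{OPT}$ | $H\sqrt d\cdot\mathrm{OPT}$ |
| rank $d$, two actions | arbitrary | $H\sqrt d\cdot\mathrm{OPT}$ | $d^{1/2-o(1)}\cdot\mathrm{OPT}$ |
| rank $d$ | Markov | $H\sqrt d\cdot\mathrm{OPT}$ | $d^{1/3}\cdot\mathrm{OPT}$ |
| rank $d$, two actions | Markov | $H\sqrt d\cdot\mathrm{OPT}$ | $d^{\Omega(1)}\cdot\mathrm{OPT}$ |
| coverability $C$, two actions | Markov or arbitrary | $H\sqrt{C\cdot\mathrm{OPT}}$ | $\sqrt{C\cdot\mathrm{OPT}/H}$ |

*Table 1: Worst-case error with polynomially many episodes, omitting constants and logarithms. Theorems 3 and 4 give the parameter ranges. The exponent in the fourth row depends on the degree of the polynomial.*

**Our contributions.**

1. **The optimal approximation factor.** We prove that $H\sqrt d$ is the price of agnostic learning. Improving it by any power of $dH$ requires a number of episodes exponential in a power of $dH$.
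2. **Hardness from interactive proofs.** We turn space-bounded verifiers into fully observed environments that are almost perfectly modeled and yet cannot be learned. This rules out rank-free guarantees even for known state aggregations with two actions. It also gives the optimal rate under coverability.
3. **Algorithms for arbitrary environments.** We give an algorithm attaining the upper bounds in Table 1, and an oracle-efficient one with factor $O(H^2d^{3/2})$. Neither factor depends on the number of actions.

The lower bounds are the main contribution, while the algorithms adapt known methods. We do not close the gap between the exponents $1/3$ and $1/2$ for Markov environments. Our optimal algorithm is not computationally efficient.

## 2 Low Rank MDPs without Realizability

The state space $\mathcal X$ is countable and there are $K$ actions. An episode is a trajectory $(x_0,a_0,\dots,a_{H-1},x_H)$ with $x_0$ fixed. An *environment* $\mathcal E$ specifies the law $\mathcal E_h$ of $x_{h+1}$ given the episode so far. It is *Markov* if this law depends only on $(x_h,a_h)$. Policies may be randomized and history dependent. We write $\mathbb P^\pi_{\mathcal E}$ and $\mathbb E^\pi_{\mathcal E}$ for the trajectory law and its expectation. A *model* is a Markov environment $M=(T_0,\dots,T_{H-1})$.

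**Definition 1** (Agarwal et al., 2020). A model has *rank* $d$ if each kernel factors as $T_h(x'\mid x,a)=\langle\phi_h(x,a),\mu_h(x')\rangle$ in $\mathbb R^d$, with $\|\phi_h(x,a)\|_2\le1$ and $\|\sum_x\mu_h(x)g(x)\|_2\le\sqrt d$ for all $g:\mathcal X\to[0,1]$.

A model that draws $x_{h+1}$ through one of $d$ latent states has rank $d$. Here $\phi_h$ is the law of the latent state and $\mu_h$ lists the emission probabilities.

**Definition 2** (after Xie et al., 2023). A model has *coverability* $C$ if there are distributions $\nu_h$ with $\mathbb P^\pi_M[x_h=x]\le C\nu_h(x)$ for all $\pi,h,x$.

**Function approximation.** The learner receives a finite class $\mathcal M=\mathcal T_0\times\dots\times\mathcal T_{H-1}$. Its rank or coverability is the largest among its members. We put $|\mathcal T|=\max_h|\mathcal T_h|$. For embedding classes $\Phi,\Upsilon$ as in FLAMBE, $|\mathcal T|\le|\Phi||\Upsilon|$. Nothing is assumed about $\mathcal E$.

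**Learning goal.** Define

$$D(M,\mathcal E)=\max_\pi\mathrm{TV}(\mathbb P^\pi_M,\mathbb P^\pi_{\mathcal E}),\qquad \mathrm{OPT}=\min_{M\in\mathcal M}D(M,\mathcal E).$$

The maximum is attained, by backward induction over histories, and $D$ satisfies the triangle inequality. For any trajectory reward in $[0,1]$, an optimal policy of $M$ is $2D(M,\mathcal E)$-optimal in $\mathcal E$. Up to the horizon, $D$ is the system identification criterion of FLAMBE.

**Lemma 1.** *Let $\mathrm{err}=\sup_{\pi,h}\mathbb E^\pi_{\mathcal E}\,\mathrm{TV}(T_h(\cdot\mid x_h,a_h),\mathcal E_h)$. Then $\mathrm{err}/2\le D(M,\mathcal E)\le H\cdot\mathrm{err}$.*

An algorithm has *factor* $\lambda$ if, for every environment and every $\varepsilon>0$, it outputs $\widehat M$ with $D(\widehat M,\mathcal E)\le\lambda\cdot\mathrm{OPT}+\varepsilon$ with probability at least $2/3$. The output need not lie in $\mathcal M$. The algorithm is *sample efficient* if it uses $\mathrm{poly}(d,H,K,\log|\mathcal T|,1/\varepsilon)$ episodes.

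Our lower bounds hold for an easier task, that of ending the episode in a known state $\mathsf{acc}$.

**Definition 3.** A class is *$(\zeta,N)$-hard* if the following holds for every algorithm that collects at most $N-1$ episodes and outputs a policy. There is an environment with $\mathrm{OPT}\le\zeta$ in which some policy reaches $\mathsf{acc}$ with probability at least $1-\zeta$, but the output does so with probability at most $1/10$, on average over the run.

**Lemma 2.** *On a $(\zeta,N)$-hard class with $\zeta\le1/10$, an algorithm that uses at most $N-1$ episodes at $\varepsilon=1/8$ has factor at least $1/(8\zeta)$.*

## 3 Related work

Realizable low rank MDPs are well understood. Uehara et al. (2022) sharpened the guarantee of FLAMBE, Mhammedi et al. (2023) gave an efficient model-free algorithm, and Huang and Cheng (2026) obtained nearly minimax rates.

**Uniform misspecification.** Jin et al. (2020) allow a small error at every state, and their bound multiplies it by the dimension. Du et al. (2020) and Lattimore et al. (2020) show that linear approximation can force a factor $\sqrt d$. Their instances have exponentially many actions, or dynamics that are far from low rank in total variation. Under coverability, which includes low rank MDPs with few actions, Amortila et al. (2024) remove the amplification of uniform Bellman errors by the coverage parameter. Those earlier lower bounds therefore do not settle our question.

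**Average misspecification.** Agarwal et al. (2023) and Li and Yang (2024) give dimension-dependent upper bounds when errors are averaged under policies. Lower bounds are known offline, where the learner cannot choose its data (Amortila et al., 2023).

Closest to Theorem 1 is the robust version of OLIVE (Jiang et al., 2017), which already has a factor of order $H\sqrt d$ for policy optimization under approximate Bellman rank. We combine its ellipsoid argument with the Scheffé tests of Sun et al. (2019) to identify the whole model without knowing OPT.

**Lower bound techniques.** We hide a latent variable in a random subset of a large observation space, as do Sekhari et al. (2021) and Foster et al. (2022). Our polynomial verifier uses the basic step of the sum-check protocol (Lund et al., 1992; Shen, 1992). The view of a public-coin verifier as an MDP goes back to games against nature (Papadimitriou, 1985).

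## 4 Low rank MDPs as verifiers

Each hard instance has a secret $s$. A low rank model $M_s$ checks whether the agent knows $s$, and accepts if it appears to. The model has few states, so an ignorant agent sometimes passes by luck. In $M_s$ these accidents would reveal the secret. The true environment withholds acceptance on lucky trajectories, and so gives no signal. For it to remain close to $M_s$, luck must be rare under *every* policy, including policies that know $s$ and pretend not to.

**Audits.** In the first construction the model asks many questions and checks only a random few. The environment also counts the correct answers.

**Proposition 1.** *Let $m,t,r_1,\dots,r_t$ be positive integers, $K\ge\max_ir_i$ and $H\ge m\sum_ir_i$. There is a class of rank $2+\prod_{i<t}(mr_i^2)$, with $\log|\mathcal T|\le\sum_i mr_i\log r_i$, that is*

$$\Big(\prod_{i\le t}\frac3{r_i},\ \frac{e^m}{10t}\Big)\text{-hard}.$$

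*If all $r_i$ equal a power of two $r\ge2$, the same holds with $K=2$, rank $2+(mr^2)^t$ and $H=tmr\log_2r$.*

**Interactive proofs.** A Markov environment cannot keep such a count. It would have to write the count into the state, which would be visible in total variation. It can only mark a rare event at the moment the event occurs. We therefore need a model in which a single mistake is almost never repaired.

**Definition 4.** A *verifier* is an MDP with $R$ steps and at most $S$ states per layer, together with a finite set $\mathcal S$ of secrets. Its dynamics do not depend on the secret. Each secret designates some states as *true*, including the start, and one action at each true state. These state–action pairs are *honest*. We require three properties.

- *Completeness.* An honest pair always leads to a true state.
- *Soundness.* Every other pair leads to a true state with probability at most $\sigma$.
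- *Unpredictability.* For any fixed policy and a uniform secret, all $R$ pairs of the trajectory are honest with probability at most $p$.

**Proposition 2.** *A verifier with $S\ge2$ and $\sigma,p>0$ yields a $(2R\sigma,1/(20p))$-hard class of rank $S$ and horizon $R+1$, with $|\mathcal T|\le|\mathcal S|$. Its models differ only in their last transition. The hard environments are block MDPs with at most $2S$ latent states per layer. If the verifier has coverability $C\ge2$, so does the class.*

**Proposition 3.** *Let $q$ be a prime power, $k\ge1$, $1\le\Delta<q$ and $n=(\Delta+1)^k-1$. There is a verifier with*

$$S=q^{k+1},\quad K=q^\Delta,\quad R=kn,\quad|\mathcal S|=q^n,\quad\sigma=\frac\Delta q,\quad p=\Big(\frac{k\Delta+1}q\Big)^n.$$

*If $\Delta=1$ and $q=2^\ell$, we may instead take $K=2$, $S=q^{k+2}$ and $R=kn\ell$.*

**Proposition 4.** *For all $k,R\ge1$ there is a verifier with $K=2$, coverability $2^k$, $|\mathcal S|=2^R$, $\sigma=2^{-k}$ and $p=2^{-R}$.*

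## 5 Main results

### 5.1 Algorithm description

Both algorithms use the same loss. For $T,T'\in\mathcal T_h$, let $a(x)$ maximize $\mathrm{TV}(T(\cdot\mid x,a),T'(\cdot\mid x,a))$, and let

$$A(x)=\{x':T(x'\mid x,a(x))>T'(x'\mid x,a(x))\}.$$

To *test a policy $\pi$ at precision $\gamma$*, we do the following for each $h$. We collect $\tilde O(K\log(|\mathcal T|/\delta)/\gamma^2)$ episodes that follow $\pi$ to $x_h$ and then act uniformly. Writing $\widehat{\mathbb E}$ for the sample mean, we set

$$L_{\pi,h}(T)=\max_{T'\in\mathcal T_h}\widehat{\mathbb E}\Big[K\,\mathbf 1\{a_h=a(x_h)\}\big(T(A(x_h)\mid x_h,a_h)-\mathbf 1\{x_{h+1}\in A(x_h)\}\big)\Big].$$

**Algorithm 1 (elimination).** The parameters $\gamma_0$, $J$ and $b(\cdot)$ are set in Appendix B.

1. For $\gamma=\gamma_0,2\gamma_0,4\gamma_0,\dots$, up to the first value that is at least 1, set $\mathcal V=\mathcal M$. Repeat the following at most $J$ times, while $\mathcal V\ne\emptyset$.
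   - If $D(M,M')\le2Hb(\gamma)$ for all $M,M'\in\mathcal V$, nominate any member of $\mathcal V$ and move to the next $\gamma$.
   - Otherwise take a policy $\pi$ witnessing a violation and test it at precision $\gamma$. Delete every model with $L_{\pi,h}(T_h)>3\gamma$ for some $h$.
2. For each pair of nominees, take a policy and an event attaining their distance $D$. Estimate the probability of that event under that policy to accuracy $\varepsilon/4$.
3. Return the nominee whose largest discrepancy from these estimates is smallest.

The second algorithm uses two oracles. The *adversarial oracle* evaluates $\max_{\pi\in\Psi}L_{\pi,h}(T)$ for a set $\Psi$ of tested policies and minimizes it over $\mathcal T_h$, returning the minimizer in factored form. The *sampling oracle* draws transitions from a given model. Agarwal et al. (2020) use the second and suggest an oracle of the first kind.

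**Algorithm 2 (oracle efficient).** For $j=1,\dots,J$:

1. Fit a model $M^j$, layer by layer, with the adversarial oracle on all policies tested so far. Take $M^1$ arbitrary.
2. For each $h$, compute in $M^j$ an approximate barycentric spanner of the vectors $\mathbb E^\pi_{M^j}\phi^j_h(x_h,a_h)$. Let $\Psi_j$ be the resulting $dH$ policies.
3. Test each policy in $\Psi_j$ at precision $\gamma$.

Return the $M^j$ with the smallest score $\max_{\pi\in\Psi_j,h}L_{\pi,h}(T^j_h)$.

### 5.2 Theoretical results

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$ and any environment. If the class has rank $d$, then with probability $1-\delta$ Algorithm 1 returns $\widehat M\in\mathcal M$ with*

$$D(\widehat M,\mathcal E)\le150H\sqrt d\cdot\mathrm{OPT}+\varepsilon,$$

*using $\tilde O(d^2H^4K\log(|\mathcal T|/\delta)/\varepsilon^2)$ episodes. If instead the class has coverability $C$, it achieves error $50H\sqrt{C\cdot\mathrm{OPT}}+\varepsilon$ with $\mathrm{poly}(C,H,K,\log(|\mathcal T|/\delta),1/\varepsilon)$ episodes.*

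**Theorem 2.** *For a class of rank $d$ and any environment, with probability $1-\delta$ Algorithm 2 achieves error $25H^2d^{3/2}\cdot\mathrm{OPT}+\varepsilon$. Its episodes, oracle calls and running time are $\mathrm{poly}(d,H,K,\log(|\mathcal T|/\delta),1/\varepsilon)$.*

When $\mathrm{OPT}=0$, Theorem 2 gives the guarantee of FLAMBE, with the adversarial oracle in place of maximum likelihood. Our main result shows that the factor in Theorem 1 cannot be improved.

**Theorem 3.**

*(a) For all positive integers $m$, $d\ge4m$ and $H\ge2\sqrt{md}$, there is a class of rank $d$, with $K=H$ and $\log|\mathcal T|\le H\log H$, that is*

$$\Big(\frac{102\,m^{3/2}}{H\sqrt d},\ \frac{e^m}{20}\Big)\text{-hard}.$$

*(b) For each $\eta\in(0,1/2)$ there is $c>0$ such that, for infinitely many $d$, some class of rank $d$ with $K=2$ and $\log|\mathcal T|\le H\le d^\eta$ is $(d^{-1/2+\eta},\exp(d^c))$-hard.*

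Take $m=\lceil\log^2(dH)\rceil$ in (a). By Lemma 2, every sample efficient algorithm has factor $\Omega(H\sqrt d/\log^3(dH))$ in this range. Part (b) shows that a factor $\mathrm{poly}(H)\cdot d^{1/2-\Omega(1)}$ is impossible even with two actions.

These environments are partially observed, with a hidden counter. The next theorem shows that amplification persists under full observation.

**Theorem 4.** *The following classes exist, and are hard for Markov environments.*

*(a) For each $c$, there are a constant $H$ and infinitely many pairs $(d,K)$ with a rank $d$ class that is $(O(d^{-1/3}),(dK)^c)$-hard and has $\log|\mathcal T|=O(\log d)$.*

*(b) For each $k$, there are infinitely many $d$ with a rank $d$ class that has $K=2$ and $\log|\mathcal T|\le H=O(\log d)$, and is*

$$\big(O(d^{-1/(k+2)}\log d),\ \Omega(d^{(2^k-1)/(k+2)})\big)\text{-hard}.$$

*(c) For each $H\ge2$ and each power of two $C\ge2$, there is a class of coverability $C$, with $K=2$ and $\log|\mathcal T|\le H$, that is $(2H/C,\ 2^{H-1}/20)$-hard.*

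*The implied constants depend only on $c$ and $k$, respectively.*

By (b), an algorithm whose sample complexity has degree $c\ge2$ has factor $d^{\Omega(1/\log c)}$. A rescaling of (c), given in Appendix A.5, shows that the square root in $\sqrt{C\cdot\mathrm{OPT}}$ is necessary.

In these instances the learner knows the state aggregation and all modeled transitions but the last. The best model is also *uniformly* accurate outside a set of states to which it gives arbitrarily small probability. Thus the uniform error assumption of Amortila et al. (2024) cannot be relaxed even on such a set.

**Challenges in the analysis.** It is easy to fool a learner by corrupting the outcome of each policy separately. Our adversary must instead commit to one environment, which sees trajectories and not policies. It must stay faithful on trajectories typical of the optimal policy, and a learner can guess any short stretch of such a trajectory. Hardness therefore needs a check that covers many more bits than the model's state can hold. Audits achieve this by sampling, and verifiers by fingerprinting.

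For the upper bounds, importance weighting seems to multiply the misspecification by $K$. It does not, because each weighted statistic has the mean of a bounded statistic under an actual policy, which $D$ controls directly.

## 6 Discussion

Dropping realizability costs a factor 3 in density estimation and a factor $\tilde\Theta(H\sqrt d)$ in low rank RL. The loss comes from exploration: a model can be accurate under every policy and still be wrong on exactly the rare trajectories from which an agent would learn.

Three questions remain open. What is the optimal exponent in $[1/3,1/2]$ for Markov environments? With two actions, is every positive exponent attainable there with polynomially many episodes? Can an oracle-efficient algorithm attain $\sqrt d$?

## Appendix A. Proofs for the lower bounds

### A.1 Proofs of Lemmas 1 and 2

Couple a model and an environment step by step until their states differ. This gives, for every $\pi$,

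$$\mathrm{TV}(\mathbb P^\pi_M,\mathbb P^\pi_{\mathcal E})\le\sum_h\mathbb E^\pi_{\mathcal E}\,\mathrm{TV}(T_h(\cdot\mid x_h,a_h),\mathcal E_h).\tag{1}$$

Hence $D\le H\cdot\mathrm{err}$. For the other inequality, let $P$ and $Q$ be the laws of the trajectory up to $x_{h+1}$ in $\mathcal E$ and $M$. Let $P'$ follow $\mathcal E$ up to $a_h$ and then apply $T_h$. The $h$-th term of (1) equals $\mathrm{TV}(P,P')$, which is at most $\mathrm{TV}(P,Q)+\mathrm{TV}(Q,P')\le2D$. This proves Lemma 1.

For Lemma 2, output an optimal policy of $\widehat M$ and take the environment given by Definition 3. By Markov's inequality, the policy has value at most $0.4$ with probability at least $3/4$. The optimum is at least $0.9$, so on this event $D(\widehat M,\mathcal E)\ge1/4$. The event intersects the algorithm's success event. Hence $\lambda\zeta+1/8\ge1/4$. ∎

### A.2 Proof of Proposition 1

**The models.** There are $t$ stages, and stage $i$ lasts $n_i=mr_i$ steps. The secret consists of symbols $s_{i,u}\in\mathbb Z_{r_i}$ for $1\le u\le n_i$.

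Each stage starts *open*. At step $u$ of an open stage, the action modulo $r_i$ is the *answer* to question $u$. It is correct if it equals $s_{i,u}$. The stage then closes with probability $1/(n_i-u+1)$, so the closing step is uniform on $\{1,\dots,n_i\}$. Later actions in that stage are ignored.

When a stage $i<t$ closes, the question and answer at the closing step are recorded in the state. When stage $t$ closes, $M_s$ moves to $\mathsf{acc}$ if all $t$ closing answers are correct, and otherwise to $\mathsf{rej}$. Both states are absorbing.

For each record of the earlier stages, a layer of stage $i<t$ has at most $n_ir_i$ states. A layer of the last stage has at most $2+\prod_{i<t}n_ir_i$ states. This gives the rank. Let $\mathcal T_h$ consist of the $h$-th kernels of all $M_s$.

**The environments.** Call a stage *passed* if at least $3m$ of its answers, including the closing one, are correct. The environment $\mathcal E_s$ behaves as $M_s$, except that it moves to $\mathsf{rej}$ in place of $\mathsf{acc}$ when no stage is passed.

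**Distance.** With shared randomness, the two trajectories differ only if every stage has a correct closing answer and is not passed. Condition on the policy's random seed and on the history before stage $i$. This determines the answers the policy would give while the stage stays open. The closing step is uniform and independent of them.

The event requires the stage to close at one of the first $3m-1$ correct answers. Its conditional probability is at most $3m/n_i=3/r_i$. Multiplying over stages,

$$D(M_s,\mathcal E_s)\le\zeta:=\prod_i3/r_i.$$

The policy that always answers correctly is always accepted in $M_s$, so its value in $\mathcal E_s$ is at least $1-\zeta$.

**Hardness.** Draw $s$ uniformly. Run the algorithm and then its output policy once, for at most $N$ episodes in total. Couple this to a run in the environment $\mathcal E_\emptyset$ that has the same dynamics but always rejects. The runs agree until the first acceptance. An acceptance therefore requires a passed stage in the run with $\mathcal E_\emptyset$.

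That run is independent of $s$. Conditional on it, the number of correct answers in a given stage of a given episode is dominated by $\mathrm{Bin}(n_i,1/r_i)$, whose mean is $m$. By the Chernoff bound it reaches $3m$ with probability at most $(e^2/27)^m\le e^{-m}$. So the final episode is accepted with probability at most $Nte^{-m}=1/10$. The same bound holds for some fixed $s$.

**Two actions.** Spell each answer over $\log_2r$ steps, keeping the partial answer in the state while the stage is open. Each layer then has at most $2+(mr^2)^t$ states. The rest of the proof is unchanged. ∎

### A.3 Proof of Proposition 2

Put $N=1/(20p)$. Choose a rational $0<\beta\le\min\{\sigma,1/2\}$ and an integer $L$ such that $\beta L$ is an integer with $\beta L\ge20(NR)^2$.

**The models.** The start $x_0$ is the verifier's start. For $1\le h\le R$ the state is $x_h=(z_h,w_h)$. Here $z_h$ follows the verifier, and the label $w_h$ is uniform on $\{1,\dots,L\}$, independently of everything else. In the last step, $M_s$ moves to $\mathsf{acc}$ if $z_R$ is true for $s$, and otherwise to $\mathsf{rej}$.

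With $z_h$ as the latent state, these models have rank $S$. Independent labels do not change coverability, and the last layer has only two states.

**The environments.** Fix a set $B$ of $\beta L$ labels. A state is *marked* if its label is in $B$, and $x_0$ is unmarked. From a state with verifier part $z$ and action $a$, the environment $\mathcal E_{s,B}$ draws $z'$ as the verifier does. It draws the new label uniformly from $B$ in two cases:

- the current state is marked;
- the pair $(z,a)$ is not honest, but $z'$ is true.

Otherwise it draws the label uniformly from the complement of $B$. In the last step it accepts exactly when $z_R$ is true and $x_R$ is unmarked. This is a block MDP whose latent state is $z$ together with the mark.

By completeness, the honest policy is always accepted. Conversely, an unmarked true state can only be entered from an unmarked state through an honest pair. By backward induction, an accepted episode consists entirely of honest pairs.

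**Distance.** Start the model and the environment from a common unmarked state, and give them the same $z'$. By soundness, a mark is triggered with probability at most $\sigma$. If it is not triggered, the labels can be coupled to agree, outside $B$, with probability $1-\beta$. The last transitions coincide on unmarked states. Hence

$$D(M_s,\mathcal E_{s,B})\le R(\sigma+\beta)\le2R\sigma.$$

The same coupling shows that the model has error at most $2\sigma$ at every unmarked state. It gives the marked states of each layer probability $\beta$.

**Hardness.** Draw $s$ uniformly. Let $B=\iota(\{1,\dots,\beta L\})$ for an independent uniform permutation $\iota$ of the labels. Generate each label as $\iota(\tilde w)$, where $\tilde w$ is uniform on $\{1,\dots,\beta L\}$ or on its complement, according to the mark.

Run the algorithm and then its output once, for at most $N$ episodes. Some $\tilde w$ repeats with probability at most $(NR)^2/(\beta L)\le1/20$. Reveal $\iota$ only as needed. Until a repeat, each label is uniform among the labels not yet seen, whatever the mark.

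We can therefore couple the run to a *null run*, in which labels are drawn without replacement and every episode is rejected. The runs agree until a repeat or an acceptance. An acceptance before any repeat requires an entirely honest episode in the null run.

The null run is independent of $s$. Given its past, each of its episodes executes a randomized policy on the verifier, with the labels serving as internal randomness. By unpredictability, some episode is entirely honest with probability at most $Np=1/20$.

The final episode is thus accepted with probability at most $1/10$. The same bound holds for some fixed $(s,B)$. ∎

### A.4 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** A secret is a polynomial $s$ over $\mathbb F_q$ in $k$ variables, of degree at most $\Delta$ in each, with $s(0)=0$. The secrets form a vector space of dimension $n$. A state is a pair $(u,v)\in\mathbb F_q^k\times\mathbb F_q$, and it is true if $v=s(u)$. The start is $(0,0)$.

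Step $h$ acts on coordinate $i=(h\bmod k)+1$. An action $(a_1,\dots,a_\Delta)\in\mathbb F_q^\Delta$ specifies the polynomial

$$g(y)=v+\sum_{j=1}^\Delta a_j(y-u_i)^j.$$

The verifier then draws $y$ uniformly from $\mathbb F_q$ and replaces $(u_i,v)$ by $(y,g(y))$.

Let $g^\star$ be the restriction of $s$ to the line through $u$ in direction $i$. At a true state exactly one action gives $g=g^\star$. This is the honest action, and completeness follows. For every other pair, $g\ne g^\star$. The two polynomials then agree at no more than $\Delta$ points, which gives soundness $\Delta/q$.

For unpredictability, let $(u^j,v^j)$ be the state after $jk$ steps. The points $u^1,\dots,u^n$ are independent and uniform under every policy. Let $\rho$ be the rank of the functionals $s\mapsto s(u^j)$ on the space of secrets. Given the trajectory, a uniform secret satisfies all the equations $s(u^j)=v^j$ with probability at most $q^{-\rho}$.

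For each $j\le n$, some nonzero secret vanishes at $u^1,\dots,u^{j-1}$. By the Schwartz–Zippel lemma, it vanishes at $u^j$ with probability at most $k\Delta/q$. If it does not vanish there, the rank increases. Therefore

$$\mathbb E\,q^{-\rho}\le\Big(\frac{k\Delta}q+\frac1q\Big)^n.$$

For $\Delta=1$ and $q=2^\ell$, spell $a_1$ over $\ell$ binary steps and store its prefix in the state. An intermediate state is true if $v=s(u)$ and the prefix agrees with the honest action. Appending a bit to the stored prefix gives a true state only from an honest pair. The $\ell$-th bit triggers the update above. All three properties are preserved. ∎

**Proof of Proposition 4.** The secret is $s\in\mathbb F_2^R$. The state after $h$ steps is $(c_1,\dots,c_h,v)$, with entries in $\mathbb F_2^k$ and initially $v=0$. It is true if $v=\sum_{i\le h}s_ic_i$. After action $a\in\mathbb F_2$, the verifier draws $c_{h+1}$ uniformly and adds $ac_{h+1}$ to $v$. The honest action is $s_{h+1}$.

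If $a=s_{h+1}$, the discrepancy $v-\sum_is_ic_i$ is unchanged. Otherwise it becomes uniform. This gives completeness and soundness $2^{-k}$. A fixed policy plays the sequence $s$ with probability $2^{-R}$. Finally, each of the $2^{k(h+1)}$ states at layer $h$ has probability at most $2^{-kh}$ under any policy, so the coverability is at most $2^k$. ∎

### A.5 Proofs of Theorems 3 and 4

**Theorem 3(a).** Apply Proposition 1 with $t=2$, $r_1=\lfloor\sqrt{(d-2)/m}\rfloor$ and $r_2=\lfloor H/(2m)\rfloor$. The rank is at most $d$, and $mr_1,mr_2\le H/2$. Since $r_1\ge\sqrt{d/(8m)}$ and $r_2\ge H/(4m)$, we have $9/(r_1r_2)\le102\,m^{3/2}/(H\sqrt d)$.

**Theorem 3(b).** Use the binary version with $t=\lceil1/\eta\rceil$ and $m=\lceil r^\eta\rceil$, and let $r\to\infty$. Then

$$d=r^{(2+\eta)t+o(1)},\qquad H=r^{1+\eta+o(1)}\le d^\eta,\qquad\zeta=d^{-1/(2+\eta)+o(1)}\le d^{-1/2+\eta}.$$

Also $m=d^{\Omega(1)}$, which gives the bound on episodes.

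**Theorem 4(a).** Apply Propositions 2 and 3 with $k=2$ and a fixed integer $\Delta\ge c+1$. Then $n=\Delta(\Delta+2)$, $d=q^3$, $dK=q^{\Delta+3}$ and $H=2n+1$. We get $\zeta=4n\Delta/q=O(d^{-1/3})$. Since $n>(\Delta+3)(\Delta-1)$, we have $N=\Omega(q^n)\ge(dK)^c$ for large $q$.

**Theorem 4(b).** Use the binary version of Proposition 3, with $n=2^k-1$ and $\ell\to\infty$. Then $d=q^{k+2}$, $H=kn\ell+1$, $\zeta\le2H/q$ and $N=\Omega(q^n)$.

**Theorem 4(c).** Combine Propositions 2 and 4 with $R=H-1$ and $2^k=C$. ∎

**Rescaling.** Prefix the instance in (c) with a step that enters it with probability $\alpha\in[1/C,1]$ and otherwise rejects. Values and distances are multiplied by $\alpha$. The episode bound persists, since a learner can simulate the extra step itself.

The coverability is now at most $1+\alpha C\le C':=2\alpha C$, and $\mathrm{OPT}\le\zeta':=2\alpha H/C$. As in Lemma 2, with probability at least $3/4$ the model error is at least

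$$\frac\alpha4=\frac18\sqrt{\frac{C'\zeta'}H}.$$

For $H=\lceil\log^2C\rceil$, the episode bound is superpolynomial in $C'$, $H$ and $1/\alpha$.

## Appendix B. Analysis of the algorithms

Let $\bar M=(\bar T_h)$ attain $\zeta=\mathrm{OPT}$. For $T\in\mathcal T_h$, define

$$e_T(x)=\max_a\mathrm{TV}(T(\cdot\mid x,a),\bar T_h(\cdot\mid x,a)),\qquad W_h(\pi,T)=\mathbb E^\pi_{\bar M}\,e_T(x_h).$$

The quantity $W_0$ does not depend on $\pi$. If $\bar M$ has rank $d$ and $h\ge1$, then

$$W_h(\pi,T)=\Big\langle\mathbb E^\pi_{\bar M}\bar\phi_{h-1}(x_{h-1},a_{h-1}),\ \sum_x\bar\mu_{h-1}(x)e_T(x)\Big\rangle,\tag{2}$$

where the two vectors have norms at most $1$ and $\sqrt d$.

### B.1 Testing and potential lemmas

**Lemma 3.** *Let $\gamma\le2$. With $\lceil8K\ln(2|\mathcal T|^2/\delta')/\gamma^2\rceil$ episodes, with probability $1-\delta'$ every $T\in\mathcal T_h$ satisfies*

$$|L_{\pi,h}(T)-W_h(\pi,T)|\le2\zeta+\gamma.$$

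*Proof.* Fix $(T,T')$. The weighted statistic is bounded by $K$ and has second moment at most $K$. By Bernstein's inequality and a union bound over pairs, its sample mean is within $\gamma$ of its expectation.

This expectation is the mean of

$$T(A(x_h)\mid x_h,a(x_h))-\mathbf 1\{x_{h+1}\in A(x_h)\}\in[-1,1]$$

in $\mathcal E$, under the policy that follows $\pi$ and then plays $a(x_h)$. Replacing $\mathcal E$ by $\bar M$ changes it by at most $2\zeta$. In $\bar M$ it equals $\mathbb E^\pi_{\bar M}[(T-\bar T_h)(A(x_h)\mid x_h,a(x_h))]$. This is at most $W_h(\pi,T)$, with equality for $T'=\bar T_h$. ∎

**Lemma 4.** *Let $\tau\in(0,1]$, and let $v_j,\theta_j\in\mathbb R^d$ satisfy $\|v_j\|_2\le1$ and $\|\theta_j\|_2\le\sqrt d$ for $j\le n$. Suppose that $|\langle v_i,\theta_j\rangle|\le\tau$ for $i<j$, and that $\langle v_j,\theta_j\rangle\ge2\sqrt d\,\tau$. Then $n\le2d\ln(d/\tau^2)$.*

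*Proof.* Put $\Sigma_1=I/d$ and $\Sigma_{j+1}=(d\Sigma_j+v_jv_j^\top/\tau^2)/(d+1)$. Each $\Sigma_j$ is a convex combination of $I/d$ and the matrices $v_iv_i^\top/\tau^2$ with $i<j$. So $\theta_j^\top\Sigma_j\theta_j\le1$ and $\Sigma_j\preceq I/\tau^2$.

By Cauchy–Schwarz, $v_j^\top\Sigma_j^{-1}v_j\ge4d\tau^2$. Therefore

$$\frac{\det\Sigma_{j+1}}{\det\Sigma_j}=\Big(\frac d{d+1}\Big)^d\Big(1+\frac{v_j^\top\Sigma_j^{-1}v_j}{d\tau^2}\Big)\ge\frac5e>e^{1/2}.$$

It follows that $e^{n/2}\le(d/\tau^2)^d$. ∎

The next lemma is a form of the coverability potential of Xie et al. (2023).

**Lemma 5.** *Let $p_j\le C\nu$ for distributions $p_j,\nu$, and let $e_j:\mathcal X\to[0,1]$, for $j\le n$. Suppose that $\langle p_i,e_j\rangle\le\tau$ for $i<j$, and that $\langle p_j,e_j\rangle>b:=\sqrt{5C\tau}$. Then $n\le4C/b$.*

*Proof.* We may assume $b<1$. If the claim fails, keep the first $n=\lceil4C/b\rceil\le5C/b$ terms.

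Put $P_j=\sum_{i<j}p_i$. Where $P_j\ge C\nu$ we have $p_j\le P_j$, so these states contribute at most $(j-1)\tau$ to $\langle p_j,e_j\rangle$. For each $x$, the sum of $p_j(x)$ over the $j$ with $P_j(x)<C\nu(x)$ is at most $2C\nu(x)$. Hence

$$nb<2C+\frac{n^2\tau}2\le\frac{nb}2+\frac{nb}2,$$

a contradiction. ∎

### B.2 Proof of Theorem 1

For rank $d$, set

$$b(\gamma)=12\sqrt d\,\gamma,\qquad\gamma_0=\frac{\varepsilon}{144H\sqrt d},\qquad J=2+\lceil2dH\ln(d/\gamma_0^2)\rceil.$$

Every test uses fresh episodes. Divide the failure probability $\delta$ among all tests and final estimates, and suppose that they all succeed.

Consider the first $\gamma\ge\zeta$ on the grid, so that $\gamma\le2\zeta+\gamma_0$. By Lemma 3, $\bar M$ is never deleted. Also, every model surviving the test of $\pi$ has $W_h(\pi,T_h)\le\tau:=6\gamma$ for all $h$.

Suppose a round tests $\pi$. By the triangle inequality, some $M\in\mathcal V$ has $\mathrm{TV}(\mathbb P^\pi_M,\mathbb P^\pi_{\bar M})>Hb(\gamma)$. By (1), some layer $h$ then has

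$$W_h(\pi,T_h)>b(\gamma)=2\sqrt d\,\tau.$$

In particular $\tau<1$. Charge the round to this layer.

Only the first round can be charged to layer 0. Since $M$ survived all earlier tests, (2) and Lemma 4 bound the charges to each other layer by $2d\ln(d/\tau^2)$. A model is therefore nominated within $J$ rounds. Its distance from $\mathcal E$ is at most

$$\kappa:=2Hb(\gamma)+\zeta\le49H\sqrt d\,\zeta+\varepsilon/6.$$

The selection step is the minimum distance argument. This nominee has all discrepancies at most $\kappa+\varepsilon/4$, and hence so does the winner. On the event chosen for this pair, the two differ by at most $2\kappa+\varepsilon/2$, which bounds their distance. The winner thus has error at most

$$3\kappa+\varepsilon/2\le147H\sqrt d\,\zeta+\varepsilon.$$

The number of episodes is $\tilde O(JHK\log(|\mathcal T|/\delta)/\gamma_0^2)$, as claimed.

For coverability $C$, set $b(\gamma)=\sqrt{30C\gamma}$, $\gamma_0=\varepsilon^2/(66^2CH^2)$ and $J=1+\lceil4CH/b(\gamma_0)\rceil$. Use Lemma 5 in place of Lemma 4, with $p_j$ the law of $x_h$ in $\bar M$ under the tested policy. Now $\kappa\le(2\sqrt{60}+1)H\sqrt{C\zeta}+\varepsilon/6$, and the same selection step finishes the proof. ∎

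### B.3 Proof of Theorem 2

We use two published results.

- **Planning** (Agarwal et al., 2020, Lemma 15). Given a known rank $d$ model, its sampling oracle and explicit rewards in $[0,1]$, an $\eta$-optimal policy can be found with probability $1-\delta$ in time $\mathrm{poly}(d,H,K,1/\eta,\log(1/\delta))$.
- **Robust spanners** (Mhammedi et al., 2023, extending Awerbuch and Kleinberg, 2008). Consider a family of vectors in the unit ball of $\mathbb R^d$, with oracles for $\eta$-accurate linear optimization and $\eta$-accurate evaluation. With $\mathrm{poly}(d,\log(1/\eta))$ calls one can find $d$ members such that every member is within Euclidean distance $O(d\eta)$ of a combination of them with coefficients in $[-2,2]$.

Planning with reward $(1+\langle\phi^j_h,w\rangle)/2$ optimizes along a unit vector $w$, and simulated episodes evaluate mean features. So the spanners of Algorithm 2 can be computed in polynomial time with residual at most $\gamma/\sqrt d$.

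Set $\gamma=\varepsilon/(13H^2d^{3/2})$ and $J=2+\lceil2dH\ln(d/\gamma^2)\rceil$. Suppose that all tests and subroutines succeed, and put $\tau=4\zeta+2\gamma$. We may assume $\tau\le1$, since otherwise the claimed bound exceeds 1.

By Lemma 3, $\bar T_h$ has loss at most $\tau/2$ on every tested policy. Hence the fitted kernel satisfies $W_h(\pi,T^j_h)\le\tau$ for all $\pi\in\Psi_i$ with $i<j$.

Call round $j$ *bad* if $W_h(\pi,T_h^j)>2\sqrt d\,\tau$ for some $h$ and some $\pi\in\Psi_j$. The charging argument of B.2 shows that fewer than $J$ rounds are bad. Some round therefore has score at most $2\sqrt d\,\tau+\tau/2$. By Lemma 3, the returned model $\widehat M$ and its spanner policies $\Psi$ satisfy

$$W_h(\pi,\widehat T_h)\le b:=3\sqrt d\,\tau\qquad\text{for all }\pi\in\Psi\text{ and all }h.$$

Write $e_h=e_{\widehat T_h}$. Applying (1) to the first $h$ steps gives

$$\mathbb E^\pi_{\widehat M}\,e_h(x_h)\le(h+1)b\le Hb\qquad\text{for }\pi\in\Psi.$$

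For $h\ge1$, this expectation is a linear function of $\mathbb E^\pi_{\widehat M}\hat\phi_{h-1}$, with a coefficient vector of norm at most $\sqrt d$. The spanner property then gives

$$\mathbb E^\pi_{\widehat M}\,e_h(x_h)\le2dHb+\gamma\qquad\text{for every policy }\pi.$$

The same bound holds at $h=0$, where the expectation does not depend on $\pi$. Finally, apply (1) with $\widehat M$ in the role of the environment and $\bar M$ as the model:

$$D(\widehat M,\mathcal E)\le H(2dHb+\gamma)+\zeta\le25H^2d^{3/2}\zeta+\varepsilon.\qquad∎$$
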